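# UPPER SMOOTHNESS IS NOT ENOUGH FOR FINITE-PARTICLE STEIN VARIATIONAL GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stein Variational Gradient Descent (SVGD) samples from a target by moving $N$ interacting particles. Its mean-field limit and its continuous-time limit both have convergence bounds that use only an upper bound on the curvature of the potential, a condition met by every Gaussian mixture. Whether the algorithm itself has such a bound was recently left open. We show that it does not. For the Gaussian kernel in any dimension $d\ge2$, we construct one upper smooth target, arbitrarily close to the standard Gaussian, on which SVGD fails for every stepsize in $(0,1]$ and all large $N$: an open set of initializations stays near a circle forever. For any given large $N$, the target can be a finite Gaussian mixture. A second construction rules out every polynomial rate in $N$, at every time horizon, under all assumptions of the current finite-particle theory except the lower Hessian bound. Finally, we give a repair. If particles move one at a time in the field of the others, the mean-field assumptions alone give the $\mathcal O(1/\sqrt N)$ rate at the cost of $N$ iterations, in place of $N^2$.

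## 1 INTRODUCTION

Drawing samples from a density proportional to $e^{-V}$ is a basic computational problem in statistics and machine learning. SVGD (Liu & Wang, 2016) approaches it with a deterministic particle system, in which a kernel averages the gradients of $V$ and keeps the particles apart. Accuracy is usually measured by the Kernelized Stein Discrepancy (KSD).

Much of the theory concerns two idealizations. With infinitely many particles, Liu et al. (2027) proved an $\mathcal O(1/T)$ rate in squared KSD for every *upper smooth* $V$, which for twice differentiable $V$ means $\nabla^2V\preceq\beta I$. With finitely many particles and continuous time, Banerjee et al. (2025) proved an $\mathcal O(1/T+1/N)$ rate. For translation-invariant kernels, the only curvature quantity in their bound is $\sup\Delta V$. Negative curvature costs nothing in either result.

The implemented algorithm has finitely many particles and a positive stepsize. Here the best available result (Liu et al., 2027) also assumes $\nabla^2V\succeq-\beta I$, which excludes some Gaussian mixtures. Its authors leave the removal of this condition as an open problem:

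*Q1: Does upper smoothness suffice for Finite-Particle SVGD, as it does for both of its limits?*

That result also uses a stepsize of order $1/N$ and $N^2$ iterations, whereas the mean-field rate suggests a constant stepsize and $N$ iterations. This raises a second question:

*Q2: Can a particle method with the per-iteration cost of SVGD attain the mean-field guarantee under the mean-field assumptions alone?*

### 1.1 Our Contributions

The answer to *Q1* is no, and the answer to *Q2* is yes.

1. Theorem 1 treats the Gaussian kernel. On a single nearly Gaussian upper smooth target, for every stepsize $\eta\le1$ and every $N\ge C/\eta$, there is an open set of initializations from which the squared KSD stays at least $d/30$ forever.
2. Theorem 2 makes the failure quantitative. For one fixed kernel and target, and an initialization with bounded relative entropy per particle, the KSD stays above $c/\log N$ at all times. This holds for any small stepsize that is at least an inverse polynomial in $N$. Both finite-particle theorems of Liu et al. (2027) therefore become false when smoothness is replaced by upper smoothness.
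3. Theorem 3 shows that a sequential form of SVGD reaches KSD $\mathcal O(1/\sqrt N)$ in $N$ sweeps, for every upper smooth target and every kernel allowed in the mean-field theory.

The counterexamples rest on a general criterion, proved in Appendix A. If the linearization of SVGD at a fixed point satisfies a sign condition, then a small and almost concave change of $V$ creates a trap there, however unstable the fixed point was.

### 1.2 Related Work

**SVGD in discrete time.** Korba et al. (2020), Salim et al. (2022) and Sun et al. (2023) obtained mean-field rates under two-sided conditions on the Hessian, and Liu et al. (2027) reduced these to upper smoothness. Shi & Mackey (2023) gave the first finite-particle rate. Banerjee et al. (2025) reached $\mathcal O(1/\sqrt N)$ by tracking the relative entropy of the joint law of the particles. Liu et al. (2027) removed their growth condition and lowered the iteration count to $N^2$. All three finite-particle results assume that $\nabla V$ is Lipschitz.

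**SVGD in continuous time.** Besides Banerjee et al. (2025), see Balasubramanian et al. (2026) for long-time comparisons between the particle flow and its mean-field limit. Theorem 1 shows that the long-time accuracy of the particle flow need not survive discretization.

**Variants of SVGD.** He et al. (2026) prove finite-particle rates for regularized SVGD under a bounded Hessian. The closest antecedent of Theorem 3 is Das & Nagaraj (2023), who apply a mean-field descent inequality conditionally on auxiliary particles that are used once and discarded. We condition on the other particles of the same system and discard none.

**Periodic feedback.** Stabilizing a linear system with periodic memoryless gains is a classical idea in control theory (Aeyels & Willems, 1992). Our gains must be positive semidefinite, must act on one particle each, and must all come from one time-independent potential.

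## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$. For $a\in(\mathbb R^d)^n$, the blocks are $a_i\in\mathbb R^d$, and $\|a\|_\infty=\max_i\|a_i\|$. Smooth functions are $C^\infty$. The letters $c,C$ denote positive absolute constants whose values may change.

**Objective.** The target $\mathsf Q$ has density proportional to $e^{-V}$ on $\mathbb R^d$. A differentiable $V$ is *$\beta$-upper smooth* if
$$V(x)\le V(y)+\langle\nabla V(y),x-y\rangle+\tfrac\beta2\|x-y\|^2\qquad\text{for all }x,y.$$

**Kernelized Stein discrepancy.** Let $K$ be a positive definite kernel with reproducing kernel Hilbert space $\mathcal H$. Define
$$\xi(x)=K(\cdot,x)\nabla V(x)-\nabla_2K(\cdot,x)\in\mathcal H^d,\qquad g[\mathsf P]=\mathbb E_{x\sim\mathsf P}\,\xi(x).$$
Then $\mathsf{KSD}(\mathsf P\|\mathsf Q)=\|g[\mathsf P]\|_{\mathcal H^d}$. The reproducing property gives
$$\langle\xi(x),f\rangle_{\mathcal H^d}=\langle\nabla V(x),f(x)\rangle-\operatorname{div}f(x),\qquad f\in\mathcal H^d.\tag{1}$$

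## 3 SVGD UNDER UPPER SMOOTHNESS

### 3.1 Finite-Particle SVGD

> **Algorithm 1** Finite-Particle SVGD (Liu & Wang, 2016)
>
> **Input:** $\vec x(1)\in(\mathbb R^d)^N$, kernel $K$, stepsize $\eta$.
>
> **For** $t=1,2,\dots$, set $\vec x(t+1)=\Phi_{V,\eta}(\vec x(t))$, where
> $$\Phi_{V,\eta}(\vec x)_i=x_i-\frac\eta N\sum_{j=1}^N\big[K(x_i,x_j)\nabla V(x_j)-\nabla_2K(x_i,x_j)\big].$$

Let $\hat{\mathsf P}_t$ be the empirical measure of $\vec x(t)$, and let $\bar{\mathsf P}_T=\frac1T\sum_{t\le T}\hat{\mathsf P}_t$.

**Assumption 1.**

1. *$V$ is $\beta$-upper smooth.*
2. *$K\in C^2$, $K_0=\sup_x\|K(\cdot,x)\|_{\mathcal H}<\infty$ and $K_1=\sup_x\|\nabla_2K(\cdot,x)\|_{\mathcal H^d}<\infty$.*
3. *$\mathsf{KL}(\mathrm{Law}(\vec x(1))\|\mathsf Q^{\otimes N})\le ND$ for a constant $D$.*

**Assumption 2.**

1. *$V$ is twice differentiable and bounded below, and $\frac1N\sum_iV(x_i(1))<V^\star$ almost surely.*
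2. *$\sup_{x,y}\|\nabla_2^2K(x,y)\|_{\mathrm F}<\infty$.*
3. *$\sup_x\big[\langle\nabla_2K(x,x),\nabla V(x)\rangle+K(x,x)\Delta V(x)-\Delta_2K(x,x)\big]<\infty$.*

**Discussion of the assumptions.** Assumption 1 is the mean-field hypothesis of Liu et al. (2027), with $D=\mathsf{KL}(\mathsf P_1\|\mathsf Q)$ for i.i.d. draws from $\mathsf P_1$. Under Assumptions 1 and 2 together with $\nabla^2V\succeq-\beta I$, their Theorem 3 gives $\mathbb E\,\mathsf{KSD}^2(\bar{\mathsf P}_T\|\mathsf Q)=\mathcal O(1/N)$ for $\eta\asymp1/N$ and $T=N^2$. Their Theorem 4 drops Assumption 2.3 and gives $\mathcal O(N^{-2/3})$ for $\eta\asymp N^{-5/6}$ and $T=N^{3/2}$.

**Failure of convergence.** We begin with the kernel most used in practice.

**Theorem 1.** *Let $K(x,y)=e^{-\|x-y\|^2/2}$, $d\ge2$ and $\varepsilon\in(0,1)$. There is a $(1+\varepsilon)$-upper smooth $V$ with*
$$\big|V(x)-\tfrac12\|x\|^2\big|\le\varepsilon,\qquad\|\nabla V(x)-x\|\le\varepsilon\qquad\text{for all }x,$$
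*that has the following property. For every $\eta\in(0,1]$ and every $N\ge C/\eta$, there is a nonempty open set of initializations from which all particles of Algorithm 1 stay within distance $\varepsilon$ of a circle forever, and*
$$\mathsf{KSD}^2(\hat{\mathsf P}_T\|\mathsf Q)\ge\frac d{30},\qquad\mathsf{KSD}^2(\bar{\mathsf P}_T\|\mathsf Q)\ge\frac d{30}\qquad\text{for all }T\ge1.$$
*If the property is required for a single $N$ and all $\eta\in[C/N,1]$, then $\mathsf Q$ can be chosen to be a finite Gaussian mixture.*

In particular, any initialization with a positive density is trapped with positive probability.

Neither limit of the algorithm detects these traps. Mean-Field SVGD converges on the same targets at rate $\mathcal O(1/T)$ for small $\eta$ (Liu et al., 2027, Theorem 1). For the mixture target, Banerjee et al. (2025, Theorem 1) bound the long-run average of $\mathbb E\,\mathsf{KSD}^2$ along the particle flow by $3d/N$, for any $C^2$ initial density of finite relative entropy. This includes densities supported inside the trap.

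The open sets in Theorem 1 are very small, so that theorem concerns the long run. The next one controls the initial entropy and therefore applies to finite-horizon guarantees.

**Theorem 2.** *There are a smooth kernel $K$ and a smooth, lower bounded potential $V$ on $\mathbb R^2$, satisfying Assumptions 1.1, 1.2, 2.2 and 2.3, with the following property. For every $\eta\in(0,c]$, every $N$ and every even $n\in[N]$, there is an initialization with independent particles such that*
$$D,\ V^\star\le C\Big(1+\frac nN\log\frac N\eta\Big),$$
*and Algorithm 1 almost surely satisfies*
$$\mathsf{KSD}(\hat{\mathsf P}_T\|\mathsf Q)\ge\frac n{2N},\qquad\mathsf{KSD}(\bar{\mathsf P}_T\|\mathsf Q)\ge\frac n{2N}\qquad\text{for all }T\ge1.$$

Suppose that $\eta\ge N^{-k}$ for a fixed $k$. With $n\asymp N/\log N$, every constant in Assumptions 1 and 2 is independent of $N$, yet the KSD is $\Omega(1/\log N)$ at every horizon. With $n\asymp N$, the KSD is bounded away from zero while $D=\mathcal O(\log N)$. So the lower Hessian bound cannot be deleted from either of the two results quoted above.

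**Proofs.** See Appendix B. The joint entropy method relies on the fact that SVGD expands $\mathsf Q^{\otimes N}$-volume wherever the KSD is large, which needs the update to be injective. Strong negative curvature at one particle acts on all the others through the Gram matrix. When that matrix is nearly singular, the update can fold configuration space onto itself. We arrange a cycle of such folds that removes every unstable direction.

### 3.2 Sequential SVGD

Folding cannot occur if the field that moves a particle does not depend on that particle.

> **Algorithm 2** Sequential SVGD
>
> **Input:** $\vec x(1)\in(\mathbb R^d)^N$, kernel $K$, stepsize $\eta$.
>
> **For** $t=1,\dots,NT$:
> 1. Draw $i$ uniformly from $[N]$, independently of the past, and set $h=\frac1N\sum_{j\ne i}\xi(x_j(t))$.
> 2. Set $x_i(t+1)=x_i(t)-\min\big\{\eta,\frac1{2K_1\|h\|_{\mathcal H^d}}\big\}\,h(x_i(t))$, and keep the other particles fixed.

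An update changes one row and one column of the matrix $(\langle\xi(x_j),\xi(x_l)\rangle_{\mathcal H^d})_{j,l}$, from which $\|h\|_{\mathcal H^d}$ is maintained. It needs one new gradient and $\mathcal O(N)$ evaluations of $K$ and its derivatives. A sweep of $N$ updates therefore has the same order of cost as one iteration of Algorithm 1.

**Theorem 3.** *Under Assumption 1, let $L=K_0^2\beta+2K_1^2$, $\eta=1/(16L)$ and $T\le N$. Then Algorithm 2 satisfies*
$$\mathbb E\,\mathsf{KSD}(\bar{\mathsf P}_{NT}\|\mathsf Q)\le\frac1{NT}\sum_{t=1}^{NT}\mathbb E\,\mathsf{KSD}(\hat{\mathsf P}_t\|\mathsf Q)\le C\Big(\sqrt{\mathcal E}+\frac{K_1}L\mathcal E\Big),$$
*where*
$$\mathcal E=\frac{LD}T+\frac{dK_0^2\beta+K_1^2}N.$$

Taking $T=N$ gives the rate $\mathcal O(1/\sqrt N)$, including on the instances of Theorem 2 with bounded $D$. As $N\to\infty$, the square of the bound becomes $\mathcal O(LD/T+K_1^2D^2/T^2)$, which is the adaptive mean-field rate of Liu et al. (2027, Theorem 2). No part of Assumption 2 is used.

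**Proof.** See Appendix C.

## 4 CONCLUSION

Upper smoothness suffices for Mean-Field SVGD and for a sequential particle method, but not for standard Finite-Particle SVGD. The obstruction is the loss of injectivity in the simultaneous update.

Two limits of the counterexamples should be noted. Theorem 1 uses the Gaussian kernel but gives only a positive probability of failure. Theorem 2 gives almost sure failure with controlled entropy, but it uses a designed kernel and particles that are not identically distributed. We do not determine the finite-horizon rate for the Gaussian kernel with i.i.d. initialization.

## A GENERAL TECHNICAL LEMMAS

### A.1 One Lemma for Linear Systems

Let $J$ and $G$ be linear maps on $(\mathbb R^d)^n$, with $G$ invertible. Call $H$ *admissible* if it is block diagonal with symmetric positive semidefinite $d\times d$ blocks $H_i$.

**Definition 1.** A vector $a^\star$ is a *folding vector* for $(J,G)$ if
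$$\big\langle a^\star_i,\ (G^{-1}(J+\mu I)a^\star)_i\big\rangle<0\qquad\text{for all }i\in[n],\ \mu\in\{0,1\}.\tag{2}$$
This condition is unchanged when $G$ is multiplied by a positive number.

**Definition 2.** A *linear trap* of period $\tau$ for $(J,G)$ consists of $\tau$-periodic sequences of vectors $a(t),b(t)$, numbers $\gamma_i(t)$ and admissible matrices $H(t)$ such that:

1. $a(t+1)=Ja(t)+Gb(t)$.
2. $\langle b_i(t),a_i(t)\rangle-\gamma_i(t)>\langle b_i(t'),a_i(t)\rangle-\gamma_i(t')$ for all $i$ and all $t'\ne t$ in $[\tau]$.
3. $(J+GH(\tau))\cdots(J+GH(1))=0$.

It has *size at most $M$* if $\|a_i(t)\|,\|b_i(t)\|,\|H_i(t)\|_{\mathrm{op}}\le M$ and every gap in item 2 is at least $1/M$.

Item 2 will let us realize the forces $b_i(t)$ as gradients of one convex function. Item 3 says that every perturbation of the cycle disappears after one period.

**Lemma 1.** *Let $d\ge2$ and $G=(k_{ij}I_d)_{i,j}$, where $(k_{ij})$ is invertible with positive entries. If $(J,G)$ has a folding vector, then it has a linear trap of period $\tau=5nd$.*

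*Proof.* Write $a\sim b$ if $\langle a_i,b_i\rangle>0$ for all $i$. In that case the admissible matrix with blocks $b_ib_i^\top/\langle a_i,b_i\rangle$ maps $a$ to $b$.

Put $y=G^{-1}a^\star$ and $b^\star=-G^{-1}Ja^\star$. Condition (2) reads
$$a^\star\sim b^\star,\qquad a^\star\sim b^\star-y.\tag{3}$$
It is an open condition, so we may assume that every $y_i$ is nonzero.

*Step 1: a route to $a^\star$.* Let $\nu$ be a unit vector that is parallel to none of the $y_i$. Such vectors are dense in the sphere because $d\ge2$. Put $\vec\nu=(\nu,\dots,\nu)$, and let $y^\perp$ be the blockwise projection of $y$ onto $\nu^\perp$. Set $y'=G^{-1}y^\perp+\sigma\vec\nu$ with $\sigma>0$.

The blocks of $G\vec\nu$ are positive multiples of $\nu$, those of $G^{-1}y^\perp$ lie in $\nu^\perp$, and $y^\perp\sim y$. For small $\sigma$ we therefore have
$$G\vec\nu\sim\vec\nu,\qquad G\vec\nu\sim y',\qquad Gy'\sim y,\qquad Gy=a^\star.\tag{4}$$

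*Step 2: a vanishing product.* If $a\sim b$, then $a\sim\theta b-G^{-1}Ja$ for large $\theta$. Hence some admissible $H$ satisfies
$$(J+GH)a=\theta\,Gb.\tag{5}$$

Take any $a\ne0$, say with $a_j\ne0$, and choose $\nu$ as in Step 1 with $\langle\nu,a_j\rangle>0$. Let $H_j=\theta I$ and let the other blocks be zero. Then $(J+GH)a=Ja+\theta(k_{ij}a_j)_i\sim\vec\nu$ for large $\theta$. By (4) and (5), three more factors lead to positive multiples of $G\vec\nu$, $Gy'$ and $a^\star$. Since $a^\star\sim b^\star$, a fifth factor sends $a^\star$ to $Ja^\star+Gb^\star=0$.

So any nonzero vector is annihilated by a product of five factors. Applying this to a vector in the range of the product built so far lowers its rank. After at most $nd$ rounds the product is zero. Padding with $H=0$ gives item 3.

*Step 3: a cycle.* Fix one $\nu$ as in Step 1. Define
$$\hat b(0)=\dots=\hat b(\tau-3)=\vec\nu,\qquad\hat b(\tau-2)=y',\qquad\hat b(\tau-1)=y.$$
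For $t\in[\tau]$, set $a(t)=\theta^tG\hat b(t-1)$, and define $b(t)$ by item 1 with $a(\tau+1)=a(1)$. Then $a(\tau)=\theta^\tau a^\star$, and as $\theta\to\infty$,
$$b(t)=\theta^{t+1}(\hat b(t)+o(1))\quad(t<\tau),\qquad b(\tau)=\theta^\tau(b^\star+o(1)).$$

By (3), we can choose $\kappa\in(0,1)$ with $a^\star\sim(1-\kappa)b^\star-y$. Set $\gamma_i(t)=\kappa\langle b_i(t),a_i(t)\rangle$. By (3) and (4), the left side of item 2 is positive for large $\theta$. Its exact order is $\theta^{2t+1}$ if $t<\tau$, and $\theta^{2\tau}$ if $t=\tau$.

If $t'>t$, the right side is $\langle b_i(t'),a_i(t)-\kappa a_i(t')\rangle$, which is negative for large $\theta$.

If $t'<t$, the right side is at most $\langle b_i(t'),a_i(t)\rangle=\mathcal O(\theta^{t'+t+1})$. This has lower order than the left side unless $(t',t)=(\tau-1,\tau)$. In that case the gap is at least
$$\theta^{2\tau}\big(\langle(1-\kappa)b^\star_i-y_i,a^\star_i\rangle+o(1)\big)>0.$$
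Thus item 2 holds for large $\theta$. □

### A.2 One Lemma for Perturbed Potentials

**Lemma 2.** *Let $K$ and $V_0$ be smooth, let $\eta_0\in(0,1]$, and let $\vec z$ be a fixed point of $\Phi_{V_0,\eta_0}$ with Jacobian $J$. Put $G=\big(\frac{\eta_0}NK(z_i,z_j)I_d\big)_{i,j}$.*

*Suppose that $(J,G)$ has a linear trap of period $\tau$ and size at most $M$. Suppose also that $M\ge100+d+1/\eta_0$, and that $M$ bounds $K$, $\nabla V_0$ and their partial derivatives up to order three within distance $1$ of the points $z_i$. Set $\rho=M^{-C\tau}$ for a sufficiently large absolute $C$.*

*Take any $\varepsilon,r\in(0,1]$ such that the balls $B(z_i,r)$ are disjoint, and put $\delta=\varepsilon r\rho$. Then there are a smooth function $W$ and a product $U$ of $N$ open balls of radius $\delta\rho$ such that:*

1. *$W$ is supported in $\bigcup_iB(z_i,r)$, with $|W|\le\varepsilon$, $\|\nabla W\|\le\varepsilon$ and $\nabla^2W\preceq\varepsilon I$.*
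2. *Suppose that $|\eta-\eta_0|\le\rho$ and that $\|\nabla V-\nabla(V_0+W)\|\le\delta\rho$ on $\bigcup_iB(z_i,r)$. Then every orbit of $\Phi_{V,\eta}$ starting in $U$ satisfies $\|\vec x(t)-\vec z\|_\infty\le\varepsilon r/2$ for all $t$.*

*Proof.* *Step 1: convex interpolation.* Fix a smooth even convex function $\zeta$ with $\zeta(u)=u^2/2$ on $[-1,1]$ and $|\zeta'|\le2$. With $\sigma=M^{-4}$, define
$$u_{i,t}(v)=\langle b_i(t),v\rangle-\gamma_i(t)+\sigma^2\zeta\big(\|H_i(t)^{1/2}(v-a_i(t))\|/\sigma\big).$$
The last term is smooth, convex, nonnegative and $2\sigma\sqrt M$-Lipschitz. On the ball $\|v-a_i(t)\|\le M^{-5}$ it equals $\frac12\|H_i(t)^{1/2}(v-a_i(t))\|^2$. On the same ball, for $t'\ne t$,
$$u_{i,t}-u_{i,t'}\ge M^{-1}-2M^{-4}-6M^{-5/2}\ge\frac1{2M}.$$

Let $Z_1,\dots,Z_\tau$ be independent and centered, with a smooth density supported in $[-\frac1{4M},\frac1{4M}]$. Define the regularized maximum
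$$\psi_i(v)=\mathbb E\max_{t\in[\tau]}\big(u_{i,t}(v)+Z_t\big).$$
It is smooth, convex and $2M$-Lipschitz, and it equals $u_{i,t}$ on the ball above.

Put $F(v)=Jv+G(\nabla\psi_i(v_i))_i$ and $J_t=J+GH(t)$. Then
$$F(a(t)+e)=a(t+1)+J_te\qquad\text{whenever }\|e\|_\infty\le M^{-5}.\tag{6}$$

*Step 2: the perturbation.* Let $0\le\chi\le1$ be a fixed smooth radial cutoff, equal to $1$ on $B(0,\frac12)$ and supported in $B(0,1)$. Set
$$\Psi_i(x)=\delta^2\Big[\psi_i\Big(\frac{x-z_i}\delta\Big)-\psi_i(0)\Big],\qquad W(x)=-\sum_i\chi\Big(\frac{x-z_i}r\Big)\Psi_i(x).$$
On $B(z_i,r)$ we have $\|\nabla\Psi_i\|\le2M\delta$ and $|\Psi_i|\le2M\delta r$. Hence $|W|,\|\nabla W\|\le CM\delta$. In $\nabla^2W$, the term $-\chi\nabla^2\Psi_i$ is negative semidefinite, and the remaining terms have norm at most $CM\delta/r$. This proves item 1.

*Step 3: trapping.* Let $U=\{\vec z+\delta(a(1)+e):\|e\|_\infty<\rho\}$, and write an orbit as $\vec x(t)=\vec z+\delta(a(t)+e(t))$.

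Suppose that $\|e(t)\|_\infty\le M^{-5}$. Then $\|\vec x(t)-\vec z\|_\infty\le2M\delta\le\varepsilon r/2$, so each particle lies where its cutoff equals $1$. In the rescaled variable $v=(\vec x-\vec z)/\delta$, the update differs from $F$ by three terms:

- a Taylor remainder of size $M^{\mathcal O(1)}\delta$;
- a stepsize error of size $M^{\mathcal O(1)}|\eta-\eta_0|$;
- a gradient error of size $M^{\mathcal O(1)}\rho$.

These bounds hold in $\|\cdot\|_\infty$ uniformly in $N$, because each update is an average over the particles. By (6), there is an absolute $C_0$ such that
$$e(t+1)=J_te(t)+w(t),\qquad\|w(t)\|_\infty\le M^{C_0}\rho,\qquad\|J_t\|_{\infty\to\infty}\le M^{C_0}.$$

Any product of $2\tau$ consecutive matrices $J_t$ contains a full period and so vanishes. Unrolling the recursion gives
$$\|e(t+1)\|_\infty\le2\tau M^{2\tau C_0}\rho\le M^{-5}.$$
Item 2 follows by induction. □

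### A.3 Lemmas for Upper Smooth Functions

The next lemma is the descent inequality of Liu et al. (2027, Lemma 14). We recall its short proof.

**Lemma 3.** *Under Assumptions 1.1 and 1.2, let $\mathsf{KL}(\mathsf P\|\mathsf Q)$ and $\mathbb E_{\mathsf P}\|\nabla V\|$ be finite, and let $\|f\|_{\mathcal H^d}\le1/(2K_1)$. With $L=K_0^2\beta+2K_1^2$,*
$$\mathsf{KL}((I-f)_\#\mathsf P\|\mathsf Q)\le\mathsf{KL}(\mathsf P\|\mathsf Q)-\langle g[\mathsf P],f\rangle_{\mathcal H^d}+\tfrac L2\|f\|_{\mathcal H^d}^2.$$

*Proof.* We have $\|f(x)\|\le K_0\|f\|_{\mathcal H^d}$ and $\|\nabla f(x)\|_{\mathrm F}\le K_1\|f\|_{\mathcal H^d}\le\frac12$. So $I-f$ is a $C^1$ diffeomorphism, and the relative entropy changes by
$$\mathbb E_{\mathsf P}\big[V(x-f(x))-V(x)-\log\det(I-\nabla f(x))\big].$$
Now use upper smoothness, the bound $-\log\det(I-A)\le\operatorname{Tr}A+\|A\|_{\mathrm F}^2$ for $\|A\|_{\mathrm{op}}\le\frac12$, and (1). □

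We also need a square-exponential counterpart of their Lemma 9.

**Lemma 4.** *If $V$ is $\beta$-upper smooth, then $\mathbb E_{\mathsf Q}\exp\big(\|\nabla V\|^2/(4\beta)\big)\le2^{d/2}$.*

*Proof.* Let $Z\sim\mathcal N(0,\beta^{-1}I)$. Upper smoothness and a Gaussian integral give
$$\mathbb E\,e^{-V(x+Z)}\ge e^{-V(x)}\,\mathbb E\,e^{-\langle\nabla V(x),Z\rangle-\beta\|Z\|^2/2}=2^{-d/2}e^{-V(x)+\|\nabla V(x)\|^2/(4\beta)}.$$
Integrate over $x$. □

## B MISSING PROOFS FOR FINITE-PARTICLE SVGD

### B.1 Proof of Theorem 1

Let $V_0(x)=\|x\|^2/2$, and identify the first coordinate plane with $\mathbb C$. The following lemma is proved in Subsection B.3.

**Lemma 5.** *There is a strictly increasing sequence $s_N\in(1,1.2)$, defined for $N\ge C$, such that the regular polygon $z_j=\sqrt{s_N}\,e^{2\pi\mathrm ij/N}$, $j\in[N]$, has the following properties.*

1. *It is a fixed point of $\Phi_{V_0,\eta}$ for every $\eta$.*
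2. *Its squared KSD with respect to $\mathcal N(0,I_d)$ exceeds $d/27$.*
3. *For $\eta_0\in[C/N,1]$, the pair $(J,G)$ of Lemma 2 has a folding vector.*

**One value of $N$.** The Gaussian Gram matrix of distinct points is invertible and has positive entries. By Lemmas 5, 1 and 2, each $\eta_0\in[C/N,1]$ comes with a tolerance $\rho(\eta_0)>0$ that does not depend on $r$ or $\varepsilon$. Finitely many of the open intervals $|\eta-\eta_0|<\rho(\eta_0)$ cover $[C/N,1]$.

Both $K$ and $V_0$ are rotation invariant. We may therefore assign to each interval its own rotated copy of the polygon, with no vertex shared. Apply Lemma 2 to each copy, with a small $\varepsilon_N\le\varepsilon2^{-N}$ in place of $\varepsilon$, and with $r$ so small that all the balls are disjoint. Let $W_N$ be the sum of the resulting perturbations. For every $\eta\in[C/N,1]$, the potential $V_0+W_N$ keeps an open set of initializations within $\varepsilon_N$ of one of these polygons.

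The element $\xi(x)\in\mathcal H^d$ depends continuously on $(x,\nabla V(x))$. For small $\varepsilon_N$, all $g[\hat{\mathsf P}_t]$ along a trapped orbit therefore lie in an arbitrarily small ball around a vector of squared norm greater than $d/27$. So do their averages. This gives both KSD bounds.

**All values of $N$.** Since $s_N$ is strictly increasing, the circles of radii $\sqrt{s_N}$ have pairwise disjoint neighborhoods. Choose each $r$ so that $W_N$ is supported in the corresponding neighborhood, and set
$$V=V_0+\sum_NW_N.$$
The series and its gradient converge uniformly. Every partial sum has Hessian at most $(1+\varepsilon)I$, so $V$ is differentiable and $(1+\varepsilon)$-upper smooth. On the balls used for $N$ we have $V=V_0+W_N$, so all the traps persist.

**Gaussian mixtures.** Fix $N$. Let $0\le\chi_0\le1$ be smooth, compactly supported and equal to $1$ on $B(0,3)$. Put $\widetilde W=W_N-\varepsilon_N\chi_0\le0$. This does not change the gradient near the polygons. The function $h=e^{-V_0}(e^{-\widetilde W}-1)$ is nonnegative, smooth and compactly supported.

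Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. Write $C_b^2$ for the norm of uniform convergence on $\mathbb R^d$ of derivatives up to order two. As $\sigma\to0$, we have $e^{V_0}(h*\varphi_\sigma-h)\to0$ in $C_b^2$. This is standard on bounded sets, and away from the support of $h$ it follows from the Gaussian decay of $\varphi_\sigma$.

For fixed $\sigma<1$, the map $y\mapsto e^{V_0}\varphi_\sigma(\cdot-y)$ is continuous into $C_b^2$. Riemann sums for the convolution thus give a finite nonnegative combination $\tilde h$ of Gaussian densities with $e^{V_0}(\tilde h-h)$ arbitrarily small in $C_b^2$.

The potential $V=-\log(e^{-V_0}+\tilde h)$ defines a finite Gaussian mixture, and $V-V_0-\widetilde W$ is arbitrarily small in $C_b^2$. For small $\varepsilon_N$, it satisfies the stated bounds. The finitely many traps persist by item 2 of Lemma 2. □

### B.2 Proof of Theorem 2

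The construction consists of many identical pairs of particles. Their linearized dynamics decouple, so a trap of bounded period holds all of them at once. Their contributions to the KSD add coherently.

**First ingredient: one pair.** Let $\eta_0\in(0,1]$ and $\ell_\pm=e_1\pm e_2$. Define
$$J_\pm=I+\eta_0e_1\ell_\pm^\top,\qquad k=\begin{pmatrix}1&\varrho\\\varrho&1\end{pmatrix},\qquad\varrho=1-\frac{\eta_0^2}{64}.$$
Take $J=\operatorname{diag}(J_+,J_-)$, $G=k\otimes I_2$ and $a^\star_\pm=(\mp\eta_0/4,\,1)$. Then
$$(J_\pm+\mu I)a^\star_\pm=\Big(\pm\frac{\eta_0}4(3-\mu-\eta_0),\ 1+\mu\Big).$$
The map $G^{-1}$ divides the first coordinate of this vector by $1-\varrho$ and the second by $1+\varrho$. The inner products in (2) are therefore at most
$$-\frac{\eta_0^2}{16(1-\varrho)}+2=-2.$$
Lemma 1 gives a linear trap of period $20$.

By the Tarski–Seidenberg theorem, the set of $(\eta_0,M)$ for which such a trap has size at most $M$ is semialgebraic. The infimum of these $M$ is thus a finite semialgebraic function of $1/\eta_0$. A semialgebraic function on a half-line is eventually bounded by a power (Bochnak et al., 1998, Proposition 2.6.1). Hence for $\eta_0\le c$ there is a trap of size at most $\eta_0^{-C}$.

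**Second ingredient: the kernel and the target.** Consider all pairs $(n,\eta_0)$ with $n$ even and $\eta_0\in(0,c]$ rational. Assign distinct integers $m\ge n$ to them, with $m$ bounded by a fixed polynomial in $n$ and the denominator of $\eta_0$. Block $m$ consists of the sites
$$z_j=(20m^2+4j,\,0),\qquad j\in[n].$$
Group these sites into $n/2$ pairs. In each pair, give one site the vector $\ell_z=\ell_+$ and the other $\ell_z=\ell_-$.

In a Hilbert space, choose unit vectors $\phi_0$ and $\phi_z$, one for each site of each block. The two vectors of a pair have inner product $1-\eta_0^2/64$, and all other inner products between distinct vectors vanish. Let $\chi_1$ be a smooth cutoff, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Define
$$\varphi(x)=\sum_z\chi_1(x-z)\big[\phi_z+\langle\ell_z,x-z\rangle\phi_0\big],\qquad K(x,y)=\langle\varphi(x),\varphi(y)\rangle.$$
The supports are disjoint, so $\varphi$ and each of its derivatives are bounded. Assumptions 1.2 and 2.2 follow.

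Let $V_0$ be smooth and radial, with bounded derivatives of orders one to four. Require it to be constant on each annulus $\big|\|x\|-20m^2\big|\le5m$ and to satisfy $|V_0(x)-3\log(1+\|x\|)|\le C$. Then $e^{-V_0}$ is integrable.

Place $n$ particles near the sites of block $m$, one per site, and put $u_i=\langle\ell_{z_i},x_i-z_i\rangle$. There $\nabla V_0=0$ and $\nabla_2K(x_i,x_j)=u_i\ell_{z_j}$. The vectors $\ell_{z_j}$ average to $e_1$, so the $n$-particle update is
$$x_i\mapsto x_i+\eta_0u_ie_1.$$
The sites therefore form a fixed point. Its matrices $J$ and $G$ consist of $n/2$ diagonal copies of $\operatorname{diag}(J_+,J_-)$ and $\frac{\eta_0}nk\otimes I_2$.

Repeat the pair trap on every pair, multiplying $b,\gamma,H$ by $n/\eta_0$. This gives a linear trap of period $20$ and size at most $(n/\eta_0)^C$. Lemma 2 with $r=1$ and $\varepsilon=\frac12$ yields a perturbation $W_m$ for which
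$$\rho\ge\delta\rho\ge(\eta_0/n)^C.\tag{7}$$

Set $V=V_0+\sum_mW_m$. The sum is locally finite, with disjoint supports. So $V$ is smooth and bounded below, its gradient is bounded, and its Hessian is bounded above. Assumptions 1.1 and 2.3 follow.

**Third ingredient: the initialization.** Given $\eta$, $N$ and $n$, draw $N-n$ particles uniformly from $B(0,1)$. Since $\varphi$ vanishes there, they never move and exert no force. The other $n$ particles run $n$-particle SVGD with stepsize $\eta'=\eta n/N$. Note that $n/\eta'=N/\eta$.

By (7), there is a rational $\eta_0\in[\eta'/2,\eta']$ with denominator at most $(N/\eta)^C$ whose tolerance interval contains $\eta'$. Draw the $n$ active particles independently and uniformly from the discs that form the set $U$ of block $(n,\eta_0)$. By Lemma 2, they stay within $\frac14$ of their sites forever.

These discs have radius at least $(\eta/N)^C$, and $V\le C\log m\le C\log(N/\eta)$ on them. Each active particle therefore contributes at most $C\log(N/\eta)$ to the relative entropy and to $\sum_iV(x_i(1))$. Each inactive particle contributes at most $C$. This proves the bounds on $D$ and $V^\star$.

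Finally, let $f=\langle\varphi(\cdot),\phi_0\rangle e_1$, so that $\|f\|_{\mathcal H^d}\le1$. By (1), $-\langle\xi(x_i),f\rangle_{\mathcal H^d}$ is zero at an inactive particle. At an active particle it equals $1-u_i\,\partial_1V(x_i)\ge\frac12$. Averaging over the particles, and then over time, gives both KSD bounds. □

### B.3 Proof of Lemma 5

Let $s\in[1,1.2]$, $\theta_j=2\pi j/N$ and $z_j=\sqrt s\,e^{\mathrm i\theta_j}$. Write $w_k=(e^{\mathrm ik\theta_j})_j$, with products of vectors taken entrywise. The matrix $\mathbf K=(K(z_i,z_j)/N)_{i,j}$ is circulant, and $\mathbf Kw_k=\lambda_kw_k$, where
$$\lambda_k=e^{-s}\sum_{l\equiv k\ (\mathrm{mod}\ N)}I_{|l|}(s),\qquad I_l(s)=\sum_{j\ge0}\frac{(s/2)^{l+2j}}{j!\,(l+j)!}.$$
Thus $\lambda_k=\lambda_{-k}=\lambda_{k+N}$ and, with absolute constants,
$$\lambda_k\asymp\frac{(s/2)^k}{k!}\qquad(0\le k\le N/2).\tag{8}$$

**The fixed point.** For the potential $V_0$, the field of the polygon is
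$$g(x)=\frac1N\sum_jK(x,z_j)(2z_j-x),\qquad\text{so}\qquad g(z_i)=(2\lambda_1-\lambda_0)z_i.$$
The ratio $\lambda_1/\lambda_0$ is the mean of $\cos\theta_j$ under weights proportional to $e^{s\cos\theta_j}$. It is therefore strictly increasing in $s$. Moreover,
$$e^s(2\lambda_1-\lambda_0)=2I_1(s)-I_0(s)+E_N(s),\qquad E_N(s)=(2+o(1))I_{N-1}(s),$$
uniformly in $s$.

The series give $2I_1(1)<1.2<I_0(1)$ and $I_0(1.2)<1.4<2I_1(1.2)$. For large $N$ there is thus a unique $s_N\in(1,1.2)$ with $\lambda_0=2\lambda_1$. Since $E_{N+1}<E_N$ for large $N$, we have $s_{N+1}>s_N$. This proves item 1. From now on, $s=s_N$.

**The linearization.** Differentiating the update gives $J=I-\eta_0A-\eta_0R$, where
$$(Aa)_i=\nabla g(z_i)a_i=\sum_j\mathbf K_{ij}\big[\langle z_j-z_i,a_i\rangle(2z_j-z_i)-a_i\big],$$
$$(Ra)_i=\sum_j\mathbf K_{ij}\big[\langle z_i-z_j,a_j\rangle(2z_j-z_i)+2a_j\big].$$
Both maps preserve $\mathbb C^N$. On directions orthogonal to the plane, $A$ acts as $-\lambda_0$. In the plane, the identity $\langle u,v\rangle=\frac12(\bar uv+u\bar v)$ gives
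$$Aa=\alpha a-\omega\,w_2\bar a,\tag{9}$$
where, using $\lambda_0=2\lambda_1$,
$$\alpha=\tfrac{3s}2(\lambda_0-\lambda_1)-\lambda_0=\big(\tfrac{3s}4-1\big)\lambda_0,\qquad\omega=-\tfrac s2(2\lambda_2-3\lambda_1+\lambda_0)=\tfrac s2(\lambda_1-2\lambda_2).$$
We have $|\alpha|\le\frac14$. Since $I_2(s)\le\frac s4I_1(s)\le0.3\,I_1(s)$, we also have $c\le\omega\le1$ for large $N$.

**The discrepancy.** By (1) and $g(z_i)=0$,
$$\|g\|_{\mathcal H^d}^2=-\frac1N\sum_i\operatorname{div}g(z_i)=(d-2)\lambda_0-2\alpha=\big(d-\tfrac{3s}2\big)\lambda_0.$$
Here $d-\frac{3s}2\ge\frac d{10}$ and $\lambda_0\ge e^{-1.2}I_0(1)>0.375$. This proves item 2.

**The folding vector.** Let $m=\lfloor N/2\rfloor$, $p=N-2m+2\in\{2,3\}$ and $\epsilon=\eta_0\omega$. Define
$$a^\star=-\tfrac\epsilon8w_m+\tfrac12(w_{m+p}-w_{m-p}).$$
Equivalently, $a^\star_j=e^{\mathrm im\theta_j}\big(-\frac\epsilon8+\mathrm i\sin p\theta_j\big)$. Hence
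$$\langle a^\star_j,(w_m)_j\rangle=-\epsilon/8\qquad\text{for every }j.\tag{10}$$

Since $2-m\equiv m+p\pmod N$,
$$w_2\overline{a^\star}=-\tfrac\epsilon8w_{m+p}+\tfrac12(w_m-w_{m+2p}).$$
By (9), for $\mu\in\{0,1\}$,
$$(J+\mu I)a^\star=c_\mu w_m+v_\mu-\eta_0Ra^\star,\qquad c_\mu=\epsilon\Big(\frac12-\frac{1+\mu-\eta_0\alpha}8\Big)\ge\frac\epsilon8,$$
where $v_\mu$ is a combination of $w_{m-p}$, $w_{m+p}$ and $w_{m+2p}$ with bounded coefficients.

These three frequencies are within distance $m-2$ of a multiple of $N$. By (8),
$$\|\mathbf K^{-1}v_\mu\|_\infty\le\frac C{N^2\lambda_m}.$$

Expanding the formula for $R$ shows that $Ra^\star$ is a sum of boundedly many terms $w_k\,(\mathbf Kw_l)=\lambda_lw_{k+l}$ with bounded coefficients. In each term, both $l$ and $k+l$ are within distance $8$ of $N/2$ modulo $N$. By (8),
$$\|\mathbf K^{-1}Ra^\star\|_\infty\le CN^8\le\frac{C'}{N^2\lambda_m},$$
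because $\lambda_m$ decays faster than any power of $N$.

Combining these bounds with (10), we obtain for every $j$
$$\big\langle a^\star_j,(\mathbf K^{-1}(J+\mu I)a^\star)_j\big\rangle\le\frac1{\lambda_m}\Big(-\frac{\eta_0^2\omega^2}{64}+\frac C{N^2}\Big).$$
The right side is negative once $\eta_0N$ exceeds an absolute constant. Since $G=\eta_0\mathbf K\otimes I_d$, this proves item 3. □

## C MISSING PROOF FOR SEQUENTIAL SVGD

*Proof of Theorem 3.* Norms and inner products of vector fields are taken in $\mathcal H^d$. Let $\Pi$ be the projection onto the ball of radius $\Gamma=1/(2K_1\eta)$. At time $t$, write
$$\xi_i=\xi(x_i(t)),\qquad g=\frac1N\sum_i\xi_i,\qquad h_i=g-\frac{\xi_i}N.$$
If index $i$ is drawn, its particle is moved by $I-\eta\Pi h_i$. Define
$$D_t=\frac1N\mathsf{KL}(\mathrm{Law}(\vec x(t))\|\mathsf Q^{\otimes N}),\qquad S_t=\frac1N\sum_i\mathbb E\|\xi_i\|^2,\qquad Y_t=\mathbb E\langle\Pi g,g\rangle,$$
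and let $B=dK_0^2\beta+K_1^2$. The recursion below shows inductively that $D_t$ is finite.

**First ingredient: a moment bound.** Lemma 4 and the Donsker–Varadhan inequality give
$$\frac1N\sum_i\mathbb E\|\nabla V(x_i(t))\|^2\le4\beta\Big(D_t+\frac d2\log2\Big).$$
Since $\|\xi(x)\|\le K_0\|\nabla V(x)\|+K_1$, it follows that
$$S_t\le8LD_t+3B.\tag{11}$$

**Second ingredient: conditional descent.** Fix $i$. By the chain rule, $ND_t$ is the relative entropy of the other particles plus the expected relative entropy of the conditional law of $x_i(t)$ given them. Updating particle $i$ leaves the first term unchanged.

The field $\eta\Pi h_i$ depends only on the other particles and has norm at most $1/(2K_1)$. So Lemma 3 applies to almost every conditional law. Averaging over $i$ and using convexity of relative entropy gives
$$ND_{t+1}\le ND_t+\frac1N\sum_i\mathbb E\Big[-\eta\langle\Pi h_i,\xi_i\rangle+\frac{L\eta^2}2\|\Pi h_i\|^2\Big].$$

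The map $\Pi$ is $1$-Lipschitz, and $\|\Pi g\|^2\le\langle\Pi g,g\rangle$. Therefore
$$\langle\Pi h_i,\xi_i\rangle\ge\langle\Pi g,\xi_i\rangle-\frac{\|\xi_i\|^2}N,\qquad\|\Pi h_i\|^2\le2\langle\Pi g,g\rangle+\frac{2\|\xi_i\|^2}{N^2}.$$
Using $\eta L=\frac1{16}$ and (11), we obtain
$$D_{t+1}+\frac\eta{2N}Y_t\le D_t+\frac{2\eta}{N^2}S_t\le\Big(1+\frac1{N^2}\Big)D_t+\frac{6\eta B}{N^2}.$$

**Summation.** Put $U_t=D_t+\frac\eta{2N}\sum_{t'<t}Y_{t'}$. Then $U_{t+1}\le(1+N^{-2})U_t+6\eta B/N^2$. Since $NT\le N^2$, we have $U_{NT+1}\le e\,(D+6\eta BT/N)$. Hence
$$\frac1{NT}\sum_{t=1}^{NT}Y_t\le\frac{2eD}{\eta T}+\frac{12eB}N\le C\mathcal E.$$

Finally, $\langle\Pi g,g\rangle=\|g\|\min\{\|g\|,\Gamma\}$, so
$$\|g\|\le\sqrt{\langle\Pi g,g\rangle}+\frac{\langle\Pi g,g\rangle}\Gamma,\qquad\frac1\Gamma=\frac{K_1}{8L}.$$
Take expectations, average over $t$ and apply Jensen's inequality to get the second inequality of the theorem. The first is convexity of the KSD. □
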